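# The Price of Re-Weighting Sampled Kernels in Online Multi-Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Online multi-kernel learning becomes cheaper when only a few kernels are evaluated per datum. The algorithm OMKL-GF of Ghari and Shen samples $J$ groups of $M$ kernels from its exponential weights. It then uses the weights again to choose a group and combine its members. We ask what this second use costs, and which second-stage rules are safe.

For bounded convex Lipschitz losses and importance-weighted gradient steps, the expected loss of suitably tuned OMKL-GF is at most $JM$ times that of the best kernel, plus $\mathcal O(T^{5/6})$. The factor $JM$ is optimal. With step size of order $T^{-1/2}$ and vanishing exploration, every smaller factor is exceeded by $\Omega(T)$ under the absolute loss, on large Gaussian dictionaries in high dimension. This lower bound also covers the published algorithm, so its sublinear regret guarantee fails for every $JM\ge2$.

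We then classify, under full information, the smooth symmetric rules that choose among $k$ independent draws by their relative weights and have sublinear regret for every dictionary size. For $k=2$ only the uniform rule qualifies. For $k\ge3$ infinitely many do, but the uniform rule is the only one that always gives a heaviest draw at least its share $1/k$.

## 1. Introduction

Learning a nonlinear function from a stream $(\mathbf x_t,y_t)$ with kernels requires a choice of kernel. Online multi-kernel learning (MKL) makes this choice from the data, by running one learner per kernel and weighting the learners by past performance. Random features (Rahimi & Recht, 2007) keep the cost of each learner fixed, but the total cost still grows with the dictionary size $N$ (Shen et al., 2019).

Ghari and Shen (2020) reduce this cost with a random bipartite graph. Each of $J$ selective nodes draws $M$ kernels according to the current weights. One node is chosen according to its total weight, and its kernels are averaged according to their weights. The weights thus act once to draw the graph and again to choose within it.

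The second stage looks harmless, since it only prefers kernels with a better record. Yet their experiments show the error usually rising with $J$. This leads to our question: *after sampling candidates from exponential weights, what does it cost to prefer the better ones, and can any preference be free?* Our contributions are as follows.

**c1)** For bounded convex Lipschitz losses, OMKL-GF with importance-weighted gradient steps loses at most $JM$ times as much as the best kernel, up to a sublinear term (Theorem 1).

**c2)** At step size of order $T^{-1/2}$ with vanishing exploration, no factor below $JM$ holds for large dictionaries in high dimension (Theorem 4). The data are oblivious to the sampled graphs. The result covers the published gradient step, and it persists when the observation probabilities are computed exactly.

**c3)** Under full information, we describe all smooth symmetric rules based on the relative weights of $k$ independent draws that have sublinear regret for every $N$ (Theorem 5). In this class, any non-uniform rule that never disfavors a heaviest draw has linear regret for some $N$ (Corollary 6).

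## 2. Preliminaries

Kernel $n$ is represented by frequencies $\mathbf v_{n,1},\dots,\mathbf v_{n,D}\in\mathbb R^d$ and the feature map

$$\mathbf z_n(\mathbf x)=D^{-1/2}[\sin \mathbf v_{n,1}^\top\mathbf x,\dots,\sin \mathbf v_{n,D}^\top\mathbf x,\cos \mathbf v_{n,1}^\top\mathbf x,\dots,\cos \mathbf v_{n,D}^\top\mathbf x]^\top .$$

The frequencies are drawn once and then regarded as fixed. For a cost $\mathcal C$, write $\ell_{n,t}(\boldsymbol\theta)=\mathcal C(\boldsymbol\theta^\top\mathbf z_n(\mathbf x_t),y_t)$, with no regularizer. Let $\Theta$ be the ball of radius $C_\theta$ about the origin. For predictions $\hat y_t$, we compare

$$\mathcal L_T=\mathbb E\sum_{t=1}^T\mathcal C(\hat y_t,y_t)\qquad\text{and}\qquad \mathcal L_T^*=\min_{n,\ \boldsymbol\theta\in\Theta}\ \sum_{t=1}^T\ell_{n,t}(\boldsymbol\theta).$$

The data are fixed before the first round and may depend on the frequencies.

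Scores $s\in\mathbb R^N$ define weights $w_n(s)=e^{s_n}/Z(s)$, where $Z(s)=\sum_m e^{s_m}$. A *shift* adds the same number to all scores. We measure scores modulo shifts by $\operatorname{osc}(s)=\max_n s_n-\min_n s_n$.

## 3. Online MKL with Re-Weighted Samples

### 3.1. Selection Within a Sampled Graph

OMKL-GF has a step size $\eta$ and an exploration rate $\eta_e$. Put $\gamma=\eta\,2^{-\lfloor\log_2J\rfloor}$. Scores and parameters start at zero. Round $t$, with $w=w(s_t)$, proceeds as follows.

1. Each node $j\le J$ makes $M$ independent draws from $(1-\eta_e^j)w+\eta_e^j/N$. Let $\mathcal N_j$ be the set drawn, and let $r_{j,n}=\Pr(n\in\mathcal N_j)$.
2. Let $u_j=\sum_{n\in\mathcal N_j}w_n$ and $U=\sum_ju_j$. Choose node $j$ with probability $p_j=(1-\eta_e)u_j/U+\eta_e/J$, and set $\mathcal S_t=\mathcal N_j$.
3. Predict $\hat y_t=\sum_{n\in\mathcal S_t}(w_n/u_j)\,\boldsymbol\theta_{n,t}^\top\mathbf z_n(\mathbf x_t)$.
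4. With $q_{n,t}=\sum_jp_jr_{j,n}$ and $X_{n,t}=\mathbb 1\{n\in\mathcal S_t\}/q_{n,t}$, set $s_{n,t+1}=s_{n,t}-\gamma X_{n,t}\,\ell_{n,t}(\boldsymbol\theta_{n,t})$.
5. Each $n\in\mathcal S_t$ takes a subgradient step on $\ell_{n,t}$, projected onto $\Theta$.

The published algorithm uses the *plain step* of size $\eta$. We also consider the *weighted step* of size $\eta/q_{n,t}$, which Ghari and Shen (2021) use on a different graph. We added the projection to keep losses bounded. Our lower bound holds with or without it.

For $J\ge2$, the number $q_{n,t}$ is in general not the probability of observing kernel $n$, because $p_j$ depends on the draws. The *debiased variant* replaces it by $\Pr(n\in\mathcal S_t\mid\text{past})$. We call the algorithm *unbiased* if $J=1$ or this variant is used, and *biased* otherwise.

### 3.2. Mean Dynamics

Set $\eta_e=0$, and let $\mathbb E_n$ denote expectation given $n\in\mathcal N_1$. Let $b_n$ be the mean of $X_n$, and $\pi_n$ the mean coefficient of kernel $n$ in the prediction. Symmetry between the nodes gives

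$$b_n(s)=J\,\mathbb E_n\!\left[\frac{u_1}{U}\right],\qquad \pi_n(s)=J\big(1-(1-w_n)^M\big)\,\mathbb E_n\!\left[\frac{w_n}{U}\right].\tag{1}$$

For the debiased variant, $b_n\equiv1$ instead. These functions are smooth, positive and shift-invariant.

Losses $\ell(\tau)$ drive the scores, on average, by

$$\dot s_n=-b_n(s)\,\ell_n(\tau).\tag{2}$$

A *cycle* is a piecewise linear path $s:[0,P]\to\mathbb R^N$ with nonincreasing coordinates, $s(0)=0$ and $\operatorname{osc}(s(P))=0$. It solves (2) for the losses $\ell_n=|\dot s_n|/b_n(s)$. Along it, the learner and kernel 1 accumulate respectively

$$A=\int\sum_n\frac{\pi_n}{b_n}\,|ds_n|,\qquad B=\int\frac{|ds_1|}{b_1}.\tag{3}$$

If these losses are held fixed, a small perturbation $\delta$ of the scores evolves by

$$\dot\delta_n=-|\dot s_n|\,\langle\nabla\ln b_n(s),\delta\rangle .\tag{4}$$

A cycle is *admissible* if the algorithm is unbiased, or if every solution of (4) satisfies $\operatorname{osc}\delta(P)\le\frac14\operatorname{osc}\delta(0)$.

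### 3.3. General Re-Weighting Rules

To isolate the second stage, suppose that the whole loss vector $\ell_t\in[0,1]^N$ is revealed and that $s_t=-\eta\sum_{\tau<t}\ell_\tau$. The learner draws $I_1,\dots,I_k$ independently from $w(s_t)$. It follows draw $a$ with probability $\varphi_a(s_{I_1,t},\dots,s_{I_k,t})$.

A *rule* is a map $\varphi$ from $\mathbb R^k$ to the probability simplex with three properties:

- it commutes with permutations of the draws;
- it is shift-invariant, so it sees only relative weights;
- it is $C^1$ with bounded derivatives.

For $M=1$ and $\eta_e=0$, step 2 above is the rule $\varphi_a(\sigma)\propto e^{\sigma_a}$ with $k=J$. Let $R_T(\varphi,N)$ denote the worst-case expected regret against the best index, for $\eta=\sqrt{\ln N/T}$.

**Comparison with Limited-Advice Methods.** Regret of order $\sqrt T$, up to logarithms, is attainable with few evaluations per round, both for experts (Seldin et al., 2014) and for kernels (Li & Liao, 2022). Those methods do not re-weight independent draws from their own weights. For OMKL-GF, Lemma 1 of Ghari and Shen (2020) states a bound that gives $\mathcal O(T^{5/6})$ regret. Theorem 4 contradicts it for $JM\ge2$.

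**Comparison with Potential-Based Learning.** The link between low regret and the choice probabilities being a gradient is classical (Hart & Mas-Colell, 2001), and the loop argument opening Appendix D is of that kind. What is new here, to our knowledge, is the solution of the gradient condition for finite-sample rules, and the exact price for OMKL-GF. The solutions resemble leave-one-out gradient estimators (Mnih & Rezende, 2016). Appendix B uses the ODE method (Benaïm, 1999) and a drift argument in the style of Hajek (1982).

## 4. Regret Analysis

The upper bound uses the first two conditions below, and the lower bound uses the third.

**(a1)** The cost $\mathcal C$ is convex in its first argument.

**(a2)** On $\Theta$, each $\ell_{n,t}$ takes values in $[0,1]$ and has subgradients of norm at most $L$.

**(a3)** The $ND$ frequencies are linearly independent, $\mathcal C(\hat y,y)=|\hat y-y|$ and $C_\theta=3/4$. Moreover, $\eta=\eta_0/\sqrt T$ for a constant $\eta_0>0$, and $\eta_e\to0$ as $T\to\infty$.

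Linear independence holds almost surely for Gaussian kernels of any bandwidths when $d\ge ND$. Our hard data have $\|\mathbf x_t\|\le1$ and $y_t\in[0,1/4]$, so they also satisfy (a1) and (a2). Proofs are in the appendices.

**Theorem 1.** *Under (a1) and (a2), with $0<\eta_e\le1/2$, OMKL-GF with the weighted step satisfies*

$$\mathcal L_T\le JM\,\mathcal L_T^*+M\left(\frac{\ln N}{\gamma}+\gamma JNT+\eta_eJT+\frac{C_\theta^2}{2\eta}+\frac{\eta L^2J^2NT}{2\eta_e^2}\right).$$

For $\eta=T^{-1/2}$ and $\eta_e=T^{-1/6}$, the remainder is $\mathcal O(T^{5/6})$. To show that the leading factor is necessary, we first turn cycles into data and then construct the cycles.

**Lemma 2.** *Assume (a3), and suppose that an admissible cycle has $A>cB$ for some $c\ge0$. Then, for either step and all large $T$, there are data with $\mathcal L_T\ge c\,\mathcal L_T^*+\Omega(T)$.*

**Lemma 3.** *For every $J,M$ and $0\le c<JM$, and all sufficiently large $N$, there is an admissible cycle with $A>cB$.*

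Together these give the lower bound.

**Theorem 4.** *Let $0\le c<JM$, let $N\ge N_0(c,J,M)$, and assume (a3). There is $a_0>0$ such that, for all large $T$, some data sequence gives*

$$\mathcal L_T\ge c\,\mathcal L_T^*+a_0T .$$

*This holds for the plain and the weighted step, with or without debiasing.*

Taking $c=1$ gives linear regret whenever $JM\ge2$. Since debiasing does not help, the re-weighting itself is at fault. The next theorem determines which rules could replace it. Write $\sigma_{-a}$ for $\sigma\in\mathbb R^k$ with coordinate $a$ deleted.

**Theorem 5.** *Let $\varphi$ be a rule with $k\ge2$. Suppose there is a bounded, symmetric, shift-invariant $C^1$ function $\psi:\mathbb R^{k-1}\to\mathbb R$ such that*

$$\varphi_a(\sigma)=\frac1k+\sum_{a'\ne a}\left[\psi(\sigma_{-a'})-\psi(\sigma_{-a})+\frac{\partial}{\partial\sigma_a}\psi(\sigma_{-a'})\right].\tag{5}$$

*Then $R_T(\varphi,N)=\mathcal O(\sqrt{T\ln N})$, with a constant depending only on $\varphi$. If no such $\psi$ exists, then $R_T(\varphi,N)=\Omega(T)$ for some $N$.*

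**Corollary 6.** *A non-uniform rule has linear regret for some $N$ in each of these cases:*

*(i) $k=2$;*

*(ii) $\varphi_a(\sigma)\ge1/k$ whenever $\sigma_a=\max_i\sigma_i$.*

*For every $k\ge3$, infinitely many non-uniform rules have regret $\mathcal O(\sqrt{T\ln N})$.*

## 5. Examples

**Two kernels.** Our construction needs a very large dictionary as $c\to JM$, but linear regret does not. Take the biased algorithm with $N=J=2$ and $M=1$. Then $b_n=w_n(3-2w_n)$ and $\pi_n=w_nb_n$.

Move to $w=(3/4,1/4)$, lower both scores by a large amount $\Lambda$, and return to equal scores. On the middle leg $b_1=9/8$, and (4) contracts exponentially, because $b_1$ is stationary there while $b_2$ increases with $w_2$. Thus the cycle is admissible and $A/B\to9/8$. Lemma 2 applies with every $c<9/8$.

**Small preferences.** By Corollary 6, the rule $\varphi_a\propto e^{\beta\sigma_a}$ has linear regret for some $N$, for every $k\ge2$ and every fixed $\beta>0$, however small.

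**Dependent draws.** Independence matters. If one kernel is drawn from $w$ and the others uniformly without replacement, a set appears with probability proportional to its weight. Re-weighting within it then returns exactly $w$. This is the design of Midzuno (1952), and Saad and Blanchard (2023) use a similar two-expert scheme.

## 6. Conclusion

With weighted gradient steps and the published tuning, the worst-case loss factor of OMKL-GF over all dictionaries is exactly $JM$, the number of draws that form its graph. For the plain step we prove only that the factor is at least $JM$. Among smooth symmetric rules on independent draws, sublinear full-information regret for all $N$ is equivalent to (5), which excludes every consistent preference for the heaviest draw. The exact factor for a given $N$ remains open.

## A. Proof of Theorem 1

Since $q_{n,t}\ge p_jr_{j,n}$ for each $j$, conditionally on the past we have

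$$\mathbb E X_{n,t}=\mathbb E\sum_j\frac{p_j\mathbb 1\{n\in\mathcal N_j\}}{q_{n,t}}\le\sum_j\frac{\Pr(n\in\mathcal N_j)}{r_{j,n}}=J.\tag{6}$$

The definitions also give

$$w_n/2\le q_{n,t}\le M(w_n+\eta_e/N),\qquad q_{n,t}\ge p_1r_{1,n}\ge\eta_e^2/(JN).$$

Put $\hat\ell_{n,t}=X_{n,t}\ell_{n,t}(\boldsymbol\theta_{n,t})$. By convexity and nonnegativity,

$$\mathcal C(\hat y_t,y_t)\le\sum_{m\in\mathcal S_t}\ell_{m,t}(\boldsymbol\theta_{m,t})=\sum_mq_{m,t}\hat\ell_{m,t}\le M\langle w(s_t),\hat\ell_t\rangle+\frac{M\eta_e}{N}\sum_mX_{m,t}.$$

The last term has mean at most $MJ\eta_e$.

Fix $n$ and $\boldsymbol\theta\in\Theta$. The standard bounds for exponential weights with nonnegative losses and for projected gradient descent are

$$\sum_t\langle w(s_t),\hat\ell_t\rangle\le\sum_t\hat\ell_{n,t}+\frac{\ln N}\gamma+\frac\gamma2\sum_{t,m}w_m(s_t)\hat\ell_{m,t}^2,$$

$$\sum_t\hat\ell_{n,t}\le\sum_tX_{n,t}\ell_{n,t}(\boldsymbol\theta)+\frac{C_\theta^2}{2\eta}+\frac{\eta L^2}2\sum_tX_{n,t}^2 .$$

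Here $w_m\hat\ell_{m,t}^2\le2X_{m,t}$ and $X_{n,t}^2\le JN\eta_e^{-2}X_{n,t}$. Taking expectations and applying (6) proves the theorem. ∎

## B. Proof of Lemma 2

Small constants $\rho,a\in(0,1)$ are chosen at the end. All other constants are independent of $\rho$, $a$ and $T$.

**The data.** By linear independence, there is $\omega\in(0,1)$ such that each $E\subseteq\{1,\dots,N\}$ has a point $\mathbf x_E$ in the unit ball with

$$\mathbf v_{n,i}^\top\mathbf x_E=\omega\,\mathbb 1\{n\in E\}\quad\text{for all }n,i.$$

Let $\mathbf e_s=D^{-1/2}(\mathbf 1,\mathbf 0)$ and $\mathbf e_c=D^{-1/2}(\mathbf 0,\mathbf 1)$. Then $\mathbf z_n(\pm\mathbf x_E)$ equals $\pm\sin\omega\,\mathbf e_s+\cos\omega\,\mathbf e_c$ if $n\in E$, and equals $\mathbf e_c$ otherwise. On such inputs, $\boldsymbol\theta_{n,t}=\alpha_{n,t}\mathbf e_s+\beta_{n,t}\mathbf e_c$.

Put $g=(1-\cos\omega)/4$. Slow the cycle down so that $\ell_n\le g/4$. This changes neither $A$, $B$ nor admissibility. Repeat the cycle periodically, modulo shifts. For large $T$, on scores within oscillation 1 of the cycle, both $q_{n,t}$ and $\Pr(n\in\mathcal S_t\mid\text{past})$ are at least some $c_1>0$.

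The data have three stages.

1. For $T_0=\mathcal O(1/\eta)$ rounds, $\mathbf x_t=0$ and $y_t$ rises from $0$ to $1/4$ in increments of at most $c_1\eta/4$. Set $\bar\ell_t=0$ and $s_t^*=0$.
2. For the next $\lfloor aT\rfloor$ rounds, indexed by $i=0,1,\dots$, let $s_t^*=s(\gamma i)$ and let $\bar\ell_t$ be the average of $\ell$ over $[\gamma i,\gamma(i+1)]$. Independently put each $n$ in $E_t$ with probability $\bar\ell_{n,t}/g\le1/4$, and draw a uniform sign $\epsilon_t$. Present $(\epsilon_t\mathbf x_{E_t},1/4)$.
3. All remaining data equal $(0,1/4)$.

These data are independent of the algorithm's randomness.

Let $\Delta_{n,t}=|\beta_{n,t}-y_t|$. Let $\zeta$ be the first round of stages 1–2 at which $\operatorname{osc}(s_t-s_t^*)>\rho$, or some $|\alpha_{n,t}|$ or $\Delta_{n,t}$ exceeds $g/2$. Call this event a *failure*. If there is none, let $\zeta$ be the first round of stage 3.

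Before $\zeta$, the projection is inactive. A kernel in $E_t$ has residual

$$-g+\epsilon_t\alpha_{n,t}\sin\omega+(\beta_{n,t}-\tfrac14)\cos\omega<0,$$

and any other kernel has residual $\beta_{n,t}-y_t$. Hence, given the past, both the loss and the negated residual of kernel $n$ have mean within $\Delta_{n,t}$ of $\bar\ell_{n,t}$.

**The parameters stay in place.** Before $\zeta$, a selected kernel has step size in $[\eta,\eta/c_1]$. Given the past, selection and step size are independent of $(E_t,\epsilon_t)$.

Suppose $\Delta_{n,t}\ge\eta/c_1$. A step with $n\notin E_t$ reduces the distance to $y_t$ by the step size, and a step with $n\in E_t$ increases it by at most as much. So $\Delta_{n,t}$ has drift at most $-c_1\eta/2+c_1\eta/4=-c_1\eta/4$. Its increments are always $\mathcal O(\eta)$. A second-order expansion gives, for a small constant $\lambda>0$ and $t<\zeta$,

$$\mathbb E\big[e^{\lambda\Delta_{n,t+1}/\eta}\mid\text{past}\big]\le(1-\lambda c_1/8)\,e^{\lambda\Delta_{n,t}/\eta}+C.$$

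Thus $\mathbb E[e^{\lambda\Delta_{n,t}/\eta}\mathbb 1\{t\le\zeta\}]=\mathcal O(1)$. It follows that $\mathbb E[\Delta_{n,t}\mathbb 1\{t\le\zeta\}]=\mathcal O(\eta)$. By a union bound, failure through some $\Delta_{n,t}$ has probability $o(1)$.

The residual of a kernel in $E_t$ has fixed sign, so $\alpha_{n,t\wedge\zeta}$ is a martingale with increments $\mathcal O(\eta)$. By Doob's inequality, failure through some $\alpha_{n,t}$ has probability $\mathcal O(\eta^2aT)=\mathcal O(a)$.

**The scores follow the cycle.** Let $\tilde b,\tilde\pi$ be the analogues of $b,\pi$ at the actual $\eta_e$. They converge to $b,\pi$ uniformly on sets of bounded oscillation. In the unbiased case, $\tilde b\equiv1$ exactly. For $t<\zeta$,

$$s_{n,t+1}-s_{n,t}=-\gamma\,\tilde b_n(s_t)\,\bar\ell_{n,t}+\xi_{n,t},$$

where $\xi_{n,t}$ is a martingale difference of size $\mathcal O(\eta)$ plus a term of size $\mathcal O(\eta\Delta_{n,t})$. Let $\Xi=\max_{t\le\zeta}\|\sum_{\tau<t}\xi_\tau\|_\infty$. Doob's inequality gives

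$$\mathbb E\,\Xi\le C\eta\sqrt{T_0+aT}+C\eta^2(T_0+aT)=\mathcal O(\sqrt a)+o(1).$$

We claim that, for small enough $\rho$,

$$\operatorname{osc}(s_t-s_t^*)\le C\,\Xi+o(1)\quad\text{for all }t\le\zeta\text{ in stages 1–2},\tag{7}$$

with a deterministic $o(1)$. In the unbiased case this is immediate, since $s_t-s_t^*=\sum_{\tau<t}\xi_\tau$.

In the biased case, admissibility lets us take $\rho$ so small that the time-$P$ map of (2) at least halves the oscillation of every state with oscillation at most $\rho$. By Grönwall's inequality, during each period the scores stay within $C\Xi+o(1)$ of the solution of (2) that starts from their value at the beginning of that period. The $o(1)$ covers discretization and $\tilde b-b$. The oscillations $o_m$ at successive period starts therefore satisfy

$$o_0\le2\Xi,\qquad o_{m+1}\le o_m/2+C\Xi+o(1).$$

Hence $o_m\le C\Xi+o(1)$ uniformly in $m$. Lipschitz dependence on the initial state within one period gives (7).

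By Markov's inequality, the total failure probability is $\mathcal O(\sqrt a/\rho)+o(1)$.

**The losses.** Since $|\hat y_t-y_t|\ge y_t-\hat y_t$, the conditional expected loss at $t<\zeta$ is at least $\langle\tilde\pi(s_t),\bar\ell_t\rangle-\max_n\Delta_{n,t}$. Stage 2 contains an unbounded number of periods as $T\to\infty$. Summing over it gives

$$\mathbb E\,\mathcal L_T\ge aT\big(A/P-C\rho-C\sqrt a/\rho-o(1)\big).$$

Kernel 1 with $\boldsymbol\theta=\mathbf e_c/4$ has expected loss at most $T_0+aT(B/P+o(1))$. Choose $\rho$ and then $a$ small. Since $A>cB$, we obtain $\mathbb E[\mathcal L_T-c\mathcal L_T^*]=\Omega(T)$. Some realization of the data attains this bound. ∎

## C. Proof of Lemma 3

Let $k=JM$. Constants depend only on $J$ and $M$ unless stated otherwise. We use one observation repeatedly. Given $n\in\mathcal N_1$, mark the first draw of node 1 that equals $n$. The other $k-1$ draws are then within total variation $\mathcal O(w_n)$ of independent draws from $w$.

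**A lap.** Let $\Lambda$ be a large integer, and put

$$h=\Lambda^{-2},\qquad K=\Lambda^3,\qquad \Lambda'=\Lambda+2\ln\Lambda.$$

Partition the kernels into groups $V_1=\{1\},V_2,\dots,V_{K+1}$. Define a state $s^\circ$, constant on each group, by

$$\sum_{n\in V_i}e^{s_n^\circ}=e^{-(i-1)h}-e^{-ih}\quad(i\le K),\qquad \sum_{n\in V_{K+1}}e^{s_n^\circ}=e^{-\Lambda}.$$

A *lap* has phases $i=1,\dots,K+1$, and phase $i$ lowers all scores in $V_i$ by $\Lambda'$. The lap returns to $s^\circ$ modulo a shift.

Let the group sizes grow so fast that, throughout the lap, every kernel in $V_{i+1}$ has at most $h$ times the weight of a kernel in $V_i$. The last group takes all remaining kernels, so every large $N$ is allowed.

In phase $i\le K$ we have $Z\ge e^{-\Lambda}$, and the earlier groups contribute at most $he^{-\Lambda}$ to $Z$. Also $w(V_i)\le1-e^{-h}\le h$. Thus $w(V_1\cup\dots\cup V_i)\le2h$. For $n\in V_i$, given $n\in\mathcal N_1$, all unmarked draws lie in later groups with probability $1-\mathcal O(h)$. In that case $w_n/U\ge1/(1+kh)$. By (1),

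$$\pi_n=kw_n(1-\mathcal O(h)),\qquad b_n=b^\circ(1-\mathcal O(h)),\tag{8}$$

where $b^\circ=J$ in the biased case and $b^\circ=1$ in the unbiased case.

The integral $\int\sum_nw_n|ds_n|$ is the decrease of $\ln Z$. Over the first $K$ phases, $Z$ falls from 1 to at most $(1+h)e^{-\Lambda}$, so this decrease is at least $\Lambda-h$. As $\Lambda\to\infty$, one lap therefore contributes

$$A_{\rm lap}\ge(1-o(1))\,k\Lambda/b^\circ,\qquad B_{\rm lap}=(1+o(1))\,\Lambda/b^\circ.\tag{9}$$

**The unbiased case.** Descend from 0 to a shift of $s^\circ$, perform $R$ laps, and descend to equal scores. The first and last legs contribute amounts independent of $R$. By (9), taking $\Lambda$ and then $R$ large gives $A>cB$.

From now on the algorithm is biased, so $J\ge2$ and we must control (4).

**Sensitivity of the bias.** Write $p=u_1/U$. Given $n\in\mathcal N_1$, the draws $I_1,\dots,I_k$ have law proportional to $\exp\sum_as_{I_a}$ on that event. Therefore

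$$\langle\nabla b_n,\delta\rangle=J\,\mathbb E_n\langle\nabla p,\delta\rangle+J\operatorname{Cov}_n\Big(p,\sum_a\delta_{I_a}\Big).\tag{10}$$

For fixed draws, $\langle\nabla p,\delta\rangle$ is $p(1-p)$ times a difference of two weighted averages of $\delta$. The covariance has absolute value at most $2k\|\delta\|_\infty\min\{\mathbb E_np,\mathbb E_n(1-p)\}$. Hence

$$|\langle\nabla b_n,\delta\rangle|\le(2k+2)\min\{b_n,J-b_n\}\,\|\delta\|_\infty.\tag{11}$$

**Descending together contracts.** Fix $H\ge0$ and let $s=(H,0,\dots,0)$. In this step, constants may depend on $H$.

With probability $1-\mathcal O(1/N)$, the unmarked draws are distinct and avoid $\{1,n\}$. On this event $p=f(s_n)$, where

$$f(x)=\frac{e^x+M-1}{e^x+k-1}.$$

So $b_n=Jf(s_n)+\mathcal O(1/N)$, and the covariance in (10) is $\mathcal O(\|\delta\|_\infty/N)$. On the same event, the coefficients of $\langle\nabla p,\delta\rangle$ sum to zero, and the coefficient of $\delta_n$ is $f'(s_n)>0$. Let $\bar\delta$ be the mean of $\delta_2,\dots,\delta_N$. Averaging over the unmarked draws and using shift-invariance gives

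$$\langle\nabla\ln b_n,\delta\rangle=\frac{f'(s_n)}{f(s_n)}(\delta_n-\bar\delta)+\mathcal O\!\left(\frac{\|\delta-\bar\delta\mathbf 1\|_\infty}{N}\right).$$

Now lower all scores at unit speed. The coefficient $f'/f$ is the same for all $n\ge2$, so only the error term moves $\bar\delta$. For large $N$, the norm $\|\delta-\bar\delta\mathbf 1\|_\infty$ thus decays at a rate $c_H>0$ independent of $N$. After a descent of length $\tau$,

$$\operatorname{osc}\delta(\tau)\le2e^{-c_H\tau}\operatorname{osc}\delta(0).\tag{12}$$

**The case $M=1$.** Choose $H$ with $Jf(H)>c$, so that $b_1(H,0,\dots,0)>c$ for large $N$. Lower kernels $2,\dots,N$ by $H$, then all kernels by $\tau$, then kernel 1 by $H$.

Since $\pi_n=w_nb_n$ when $M=1$, the middle leg contributes $\tau$ to $A$ and $\tau/b_1$ to $B$. The other legs do not depend on $\tau$. For large $\tau$ we get $A>cB$, and (12) gives admissibility.

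**The case $M\ge2$.** We show that one lap amplifies perturbations by at most $\Lambda^C$.

In phases $1,\dots,K$, equations (8) and (11) give $|\langle\nabla\ln b_n,\delta\rangle|=\mathcal O(h)\|\delta\|_\infty$ for each moving coordinate. Each coordinate moves at most once, over a distance $\Lambda'$. Its perturbation therefore changes by at most $\mathcal O(h\Lambda')\sup_\tau\|\delta(\tau)\|_\infty$. As $h\Lambda'\to0$, these phases together amplify the norm by at most 2.

Consider the last phase, with $n\in V_{K+1}$ and $m=w(V_{K+1})$. Kernel $n$ has minimal weight, $w_n\le h$, and node 1 has an unmarked draw. By symmetry, node 1 contains a heaviest draw with probability at least $1/k-\mathcal O(h)$, and then $p\ge1/k$. So $b_n$ is bounded below by a constant.

Split $\delta=\delta'+\delta''$, where $\delta''$ is the part on $V_{K+1}$. The part $\delta'$ is constant during this phase. With probability $1-\mathcal O(m)$, no unmarked draw lies in $V_{K+1}$. In that case $\sum_a\delta''_{I_a}=\delta_n$ and $|\langle\nabla p,\delta''\rangle|\le h|\delta_n|$. Applying (11) to $\delta'$ and (10) to $\delta''$ gives

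$$|\langle\nabla\ln b_n,\delta\rangle|\le C\|\delta'\|_\infty+C(m+h)\|\delta''\|_\infty.$$

At unit speed, $\int m\,d\tau$ is the decrease of $\ln Z$ in this phase, which is at most $2\ln\Lambda+h$. By Grönwall's inequality, the phase amplifies the norm by at most

$$(1+C\Lambda')\exp\big(C(2\ln\Lambda+h+h\Lambda')\big)\le\Lambda^{C'}.$$

Equation (4) preserves constant vectors, so the resulting bound for the lap also holds for $\operatorname{osc}$.

Take the cycle of the unbiased case and append a descent of all scores together, of length $CR\ln\Lambda+C_1$. Here $C_1$ compensates for the first and last legs. It may depend on $N$ and $\Lambda$, but not on $R$. By (12) with $H=0$, the new cycle is admissible.

On the appended leg $b_1=1+\mathcal O(1/N)$. Letting $R\to\infty$ and using (9),

$$\liminf_{R\to\infty}\frac AB\ge\frac{(1-o(1))\,k\Lambda/J}{(1+o(1))\,\Lambda/J+\mathcal O(\ln\Lambda)}.$$

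The right side tends to $k$ as $\Lambda\to\infty$. ∎

## D. Proofs of Theorem 5 and Corollary 6

All measures below have finite support. Let $\mu_s=\sum_nw_n(s)\delta_{s_n}$, where $\delta_\sigma$ now denotes a point mass. Inside $\mathbb E_\mu$, the symbol $Y$ fills all remaining arguments with independent samples from $\mu$. Kernel $n$ is followed with probability

$$\pi_n(s)=kw_n\,\mathbb E_{\mu_s}\varphi_1(s_n,Y).\tag{13}$$

We use two facts.

- *Density.* By repeating scores suitably often, $\mu_s$ approximates any probability measure on a given finite set.
- *Polarization.* A symmetric function is determined by its expectations under all $\mu$, as one sees by comparing coefficients in the masses of $\mu$.

**Sufficiency.** Suppose (5) holds, and let $\Psi(\mu)=\mathbb E_\mu\psi(Y)$. Using $\partial w_i/\partial s_n=w_i(\mathbb 1\{i=n\}-w_n)$,

$$\frac{\partial\Psi(\mu_s)}{\partial s_n}=(k-1)w_n\Big(\mathbb E_{\mu_s}(\psi+\partial_1\psi)(s_n,Y)-\Psi(\mu_s)\Big)=\frac{\pi_n-w_n}k.\tag{14}$$

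Thus $\pi=\nabla\Phi$ for $\Phi=\ln Z+k\Psi(\mu_s)$. Differentiating as in (10) shows that the second derivative of $\Phi$ along any $\ell\in[0,1]^N$ is bounded by a constant depending only on $\varphi$. Hence

$$\eta\langle\pi(s_t),\ell_t\rangle\le\Phi(s_t)-\Phi(s_{t+1})+C\eta^2 .$$

Summing and using $\ln Z\ge\max_ns_n$ gives $R_T\le(\ln N+2k\|\psi\|_\infty)/\eta+C\eta T=\mathcal O(\sqrt{T\ln N})$.

**Necessity, step 1: loops.** Suppose $\pi$ is not a gradient for some $N$. Then some piecewise smooth loop $\Gamma$ based at 0 has $-\oint\langle\pi,d\Gamma\rangle=\varepsilon>0$. Parametrize it with period $P$ and $\|\dot\Gamma\|_\infty\le1/2$, and set

$$\ell_t=\tfrac12\mathbf 1-\frac{\Gamma(\eta t)-\Gamma(\eta(t-1))}{\eta}\in[0,1]^N.$$

Modulo shifts, the scores follow $\Gamma$. Every kernel loses $T/2+o(T)$, while the learner loses $T/2+\varepsilon T/P+o(T)$. The regret is linear.

It remains to derive (5) when $\pi$ is a gradient for every $N$.

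**Step 2: symmetry of the Jacobian.** For $m\ne n$, differentiating (13) gives

$$\frac1{kw_nw_m}\frac{\partial\pi_n}{\partial s_m}=(k-1)\,\mathbb E_\mu(\varphi_1+\partial_2\varphi_1)(\sigma,\sigma',Y)-k\,\mathbb E_\mu\varphi_1(\sigma,Y),\tag{15}$$

where $(\sigma,\sigma',\mu)=(s_n,s_m,\mu_s)$. The right side must be symmetric in $\sigma,\sigma'$. Keep two kernels at $\sigma,\sigma'$ and add many others. By density, the symmetry holds for all $\sigma,\sigma'$ and all $\mu$.

Define

$$\chi(\sigma;y)=\int_0^\infty e^{-u}\varphi_1(\sigma-u,y)\,du,\qquad y\in\mathbb R^{k-1}.$$

This function is $C^1$, takes values in $[0,1]$, is symmetric in $y$, and is shift-invariant. Integration by parts gives $\varphi_1=\chi+\partial_\sigma\chi$. Put

$$F_\mu(\sigma)=\mathbb E_\mu\chi(\sigma;Y),\qquad G_\mu(\sigma,\sigma')=\mathbb E_\mu\chi(\sigma;\sigma',Y).$$

Evaluate the symmetry at $(\sigma-u,\sigma'-v)$ with $\mu$ fixed, and integrate against $e^{-u-v}$ over $u,v\ge0$. Integration by parts removes the derivative and leaves

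$$(k-1)\big[G_\mu(\sigma,\sigma')-G_\mu(\sigma',\sigma)\big]=k\big[F_\mu(\sigma)-F_\mu(\sigma')\big].\tag{16}$$

**Step 3: a potential on measures.** Let $\kappa(\mu)=\int F_\mu\,d\mu$. Its derivative in the direction $\delta_\sigma-\mu$ is

$$F_\mu(\sigma)+(k-1)\int G_\mu(\sigma',\sigma)\,d\mu(\sigma')-k\kappa(\mu).$$

Integrating (16) over $\sigma'\sim\mu$ shows that this vanishes. So $\kappa$ is constant, equal to $\chi(0;0)$.

On the simplex of probability measures over a finite set containing 0, consider the one-form $\nu\mapsto\int F_\mu\,d\nu$. Its derivative in the direction $\nu'$ is $(k-1)\iint G_\mu\,d\nu\,d\nu'$. Tangent vectors have total mass zero, so by (16) this is symmetric in $\nu,\nu'$.

The form therefore has a potential $\Psi$. Normalizing by $\Psi(\delta_0)=0$ makes the potentials of different finite sets agree. We have

$$\frac{d}{dr}\Psi\big(\mu+r(\delta_\sigma-\mu)\big)\Big|_{r=0}=F_\mu(\sigma)-\kappa.\tag{17}$$

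**Step 4: the potential needs only $k-1$ samples.** Apply (17) with $\sigma=0$ at the measure $\mu^r=(1-r)\delta_0+r\mu$. Since $\delta_0-\mu^r=-r(\mu-\delta_0)$, we get

$$r\,\frac d{dr}\Psi(\mu^r)=\kappa-F_{\mu^r}(0).$$

Hence $\Psi(\mu)=\mathbb E_\mu\psi(Y)$, where

$$\psi(y)=\int_0^1\Big(\kappa-\mathbb E\,\chi(0;\varepsilon_1y_1,\dots,\varepsilon_{k-1}y_{k-1})\Big)\frac{dr}r$$

and the $\varepsilon_i$ are independent Bernoulli$(r)$ variables. The bracket has absolute value at most $(k-1)r$, so $|\psi|\le k-1$. The function $\psi$ is symmetric. It is also $C^1$, being a finite linear combination of $C^1$ functions.

Translating $\mu$ by $x$ changes $\Psi$ by an amount independent of $\mu$, by (17) and the shift-invariance of $\chi$. This amount is additive in $x$ and bounded, so it is zero. By polarization, $\psi$ is shift-invariant.

Now substitute $\Psi=\mathbb E_\mu\psi$ into (17) and polarize:

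$$\chi(\sigma_1;\sigma_{-1})=\kappa+\sum_{a'\ne1}\big[\psi(\sigma_{-a'})-\psi(\sigma_{-1})\big].$$

Applying $1+\partial/\partial\sigma_1$ gives (5) with $\kappa$ in place of $1/k$. Finally, sum over $a$. The differences cancel, and the derivatives sum to zero by shift-invariance. Hence $k\kappa=1$. ∎

**Proof of Corollary 6.** By Theorem 5, we may assume that $\varphi$ has the form (5).

In case (i), $\psi$ is a shift-invariant function of one variable. It is therefore constant, and $\varphi$ is uniform.

In case (ii), equation (13) gives $\pi_n\ge w_n$ for every kernel of maximal score. By (14), $\Psi(\mu_s)$ has nonnegative derivative in each maximal score. Starting from any $s$, we move in two ways.

- Raise all maximal scores together to infinity. Their total weight tends to 1, and $\psi$ is bounded and shift-invariant, so $\Psi\to\psi(0)$. Hence $\Psi(\mu_s)\le\psi(0)$.
- Lower the maximal scores together, absorbing the others as they are met, until all are equal. The final value is again $\psi(0)$. Hence $\Psi(\mu_s)\ge\psi(0)$.

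So $\Psi(\mu_s)=\psi(0)$ for all $s$ and $N$. By density and polarization, $\psi$ is constant and $\varphi$ is uniform.

For $k\ge3$, take $\psi(y)=\varepsilon\sum_{i<j}\cos(y_i-y_j)$. For all small $\varepsilon>0$, formula (5) is nonnegative and sums to one, so it defines a rule. The function $\Psi(\mu_s)$ is not constant in $s$, so by (14) these rules are non-uniform and distinct. ∎
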